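# The Exact Privacy Leakage and Codebook Size of Federated Learning with Zero Utility Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protection mechanisms in federated learning hide data by randomizing or compressing the model parameter. Zhang, Chen and Yang measure the utility loss by the increase in squared distance to the optimal parameter, and argue that it can be zero. We ask how much can be hidden when the loss must be at most zero *for every value of the unknown optimum*. We answer this for Gaussian mean estimation with $K$ clients whose local parameters have variance $\sigma^2$ per coordinate.

The least leakage over all interactive protocols is given, up to $o(1)$ nats as $\sigma\to0$, by an optimization over the weights in Hardy's inequality. One round of averaging attains it. If the parameter is unrestricted, the leakage is infinite in dimensions one and two. In higher dimensions it obeys a bound whose best constant comes from the sharp Sobolev inequality. On a bounded convex parameter set, the smallest codebook with zero utility loss has $(c+o(1))\sigma^{-2d}$ words, and we determine $c$. In the plane it is a multiple of the torsional rigidity of the parameter set.

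**Keywords:** federated learning, privacy, utility, quantization, Stein's phenomenon

## 1 Introduction

In horizontal federated learning (HFL), clients train local models and a server averages them [3]. An uploaded model carries information about the records that produced it. Clients therefore distort their uploads, usually by adding noise or by compression. The no-free-lunch theorem of [2] lower bounds a weighted sum of the resulting privacy leakage and utility loss.

Zhang, Chen and Yang [1] compare the distorted and the original parameter through their squared distances to the optimum $W^*$. They propose to offset the distortion by a reduction in variance, choosing the mini-batch sampling probability so that the utility loss vanishes.

Such an exchange is easy when the benchmark wastes data. If it uses a fraction $\rho<1$ of the records, a client can use all of them and spend the saved variance on noise. For Gaussian records this leaks $\frac d2\log\frac1{1-\rho}$ nats, which diverges as $\rho\to1$. This leads to our question.

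> How much can a protocol hide if, whatever $W^*$ is, it must be as accurate as unprotected averaging of **all** the data?

One source of variance reduction remains, namely Stein shrinkage. Its gain is of second order and cannot be spread freely over the parameter space. We determine how it can be spread, and how much privacy and compression it buys.

### 1.1 Our Contribution

We call a protocol *lossless* if it meets the requirement above.

- We prove a finite-sample lower bound on the leakage of every interactive lossless protocol. A one-round protocol matches it up to $o(1)$ nats, uniformly in the number of clients (Theorem 5.1).
- For an unrestricted parameter and $d\le2$, every lossless protocol reveals every local model exactly. For $d\ge3$ we give a finite-sample upper bound on the leakage with the best additive constant, which is below $1.31$ nats (Theorem 5.5).
- On bounded parameter sets we find the worst-case leakage as a function of the sampling fraction, uniformly up to $\rho=1$ (Theorem 5.6).
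- We find the size of the smallest lossless codebook, with its leading constant (Theorem 5.7). On the interval $(-R,R)$ it is $(1+o(1))R^2/(2\pi\sigma^2)$.

## 2 Related Work

**Shrinkage.** The Gaussian sample mean is admissible exactly when $d\le2$ [4]. Stein [5] and Brown [6] connected its improvements with superharmonic functions and diffusions. Levit [7] and Bickel [8] expressed the second-order minimax gain on a bounded set through a Dirichlet eigenvalue. We use their drift, and our converse adapts the differential-inequality method of Hodges and Lehmann [9]. Shrinkage has also been used to denoise private releases [10, 11].

**Information-Constrained Estimation.** The closest problem is the Gaussian CEO problem [12], extended to general priors by Eswaran and Gastpar [13]. We take from it the idea of studying each client's posterior uncertainty given the transcript and the parameter. There the error is constrained *on average over a prior*, and the bounds match for Gaussian priors. We constrain it at every parameter and obtain matching bounds for general priors. The two answers can differ by an infinite amount.

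Barnes and Özgür [14] bound Fisher information by mutual information. Our leakage is a per-client form of the excess memorization of Feldman, Kornowski and Lyu [15]. Bounds on it for Gaussian means, tight up to constant factors given enough samples, appear in [16]. Constant-factor bounds cannot decide whether a utility loss is positive or zero.

**Compression.** Cai and Wei [17] find minimax rates under bit constraints, up to constants. Zhu and Lafferty [18] find the exact quantized risk on balls as $d\to\infty$. In that limit their formula already implies the doubling of bits noted after Theorem 5.7. We treat every fixed dimension and every bounded convex set, and find the number of codewords within a factor $1+o(1)$. We use Zador's theorem [19].

## 3 Preliminaries

Client $k\in[K]$ holds a dataset $\mathcal D^{(k)}$ of $n$ records. All records are independent with law $\mathcal N(\theta,s^2I_d)$. Under the loss $\frac12\|W-X\|^2$, the optimal parameter is $W^*=\theta$. One full-batch gradient step with unit learning rate gives the local sample mean $W^{(k)}$, so

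$$W^{(k)}\sim\mathcal N(\theta,\sigma^2I_d),\qquad \overline W=\frac1K\sum_kW^{(k)}\sim\mathcal N(\theta,\tau^2I_d),\qquad \sigma^2=\frac{s^2}n,\quad \tau^2=\frac{\sigma^2}K .$$

We write $W$ for a generic $W^{(k)}$ and $\gamma_\sigma$ for the $\mathcal N(0,\sigma^2I_d)$ density. Logarithms are natural.

The parameter lies in a known set $\Omega$, which is **either $\mathbb R^d$ or a bounded open convex set**. A *prior* is a bounded probability density $f$ on $\Omega$ with finite second moment. We put $f_\sigma=f*\gamma_\sigma$. In limits as $\sigma\to0$, the objects $d$, $\Omega$ and $f$ are fixed.

A protocol (Section 4) produces a transcript $\Pi$, whose last entry is the global model $\widetilde W$.

**Definition 3.1 (Utility Loss).** The utility loss is
$$\epsilon_u(\theta)=\mathbb E_\theta\|\widetilde W-\theta\|^2-\mathbb E_\theta\|\overline W-\theta\|^2.$$
A protocol is *lossless* if $\epsilon_u\le0$ on $\Omega$. For $\rho\in(0,1]$, it is *$\rho$-lossless* if $\mathbb E_\theta\|\widetilde W-\theta\|^2\le d\tau^2/\rho$ on $\Omega$.

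**Remark:** For $K=1$ this is the expected per-client loss of [1], with the sign used in the proof of their main theorem. The benchmark $d\tau^2/\rho$ is the error of averaging mini-batches that contain a fraction $\rho$ of the records.

**Definition 3.2 (Privacy Leakage).** With mutual information computed at a fixed $\theta$, let
$$\epsilon_p(\theta)=\frac1K\sum_kI_\theta(\mathcal D^{(k)};\Pi),\qquad \epsilon_p^*(f)=\inf_{\text{lossless protocols}}\int f\epsilon_p .$$

**Remark:** As in [1], leakage compares an adversary's beliefs about the data. We use the expected Kullback–Leibler divergence between posterior and prior in place of their Jensen–Shannon quantity, which is bounded and cannot resolve this regime. Fixing $\theta$ excludes the information that the federation is meant to learn. No result of [1] is used below.

**Definition 3.3 (Hardy Weight).** Let $\mathcal H(\Omega)$ be the set of measurable $V\ge0$ with
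$$\int V\phi^2\le4\int\|\nabla\phi\|^2\qquad\text{for all }\phi\in C_c^\infty(\Omega).\tag{1}$$
For a prior $f$, let $A(f)=\sup_{V\in\mathcal H(\Omega)}\int f\log V$.

The set $\mathcal H(\Omega)$ is convex. By Fatou's lemma, (1) extends to almost-everywhere limits of test functions whose gradients converge in $L^2$. We use two standard weights.

- If $\Omega$ is bounded, the largest constant weight is $V_0=4\lambda_1$, where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$.
- If $\Omega=\mathbb R^d$ and $d\ge3$, Hardy's inequality states that $(d-2)^2/\|x\|^2$ is a weight. We then put $V_0=(d-2)^2/(1+\|x\|^2)$.

## 4 Privacy-Preserving FL Framework

### 4.1 Threat Model

The server is semi-honest and sees every message. A protocol has finitely many steps, and in each step one party sends a message in a standard Borel space. A client's message is a randomized function of its dataset and the earlier messages. The server's message is a randomized function of the earlier messages.

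This allows multiple rounds, public randomness, sampling, data generation and any aggregation rule. It excludes secret channels and secret shared keys between clients.

### 4.2 Protection Mechanism

Our upper bounds on leakage use one round. The mechanism is specified by a drift $b:\mathbb R^d\to\mathbb R^d$, a function $V>0$ on $\mathbb R^d$, and $\rho\in(0,1]$.

**Step 1: Parameter Optimization.** Client $k$ computes $W^{(k)}$ from all its records.

**Step 2: Shrinkage and Distortion.** It draws $\delta^{(k)}\sim\mathcal N(0,\nu(W^{(k)})I_d)$ and uploads
$$\widetilde W^{(k)}=W^{(k)}+\tau^2b(W^{(k)})+\delta^{(k)},\qquad \nu(w)=\sigma^2\Big(\frac{1-\rho}\rho+\frac{\tau^2V(w)}d\Big).\tag{2}$$

**Step 3: Aggregation.** The server outputs $\widetilde W=\frac1K\sum_k\widetilde W^{(k)}$.

## 5 Theoretical Analysis

### 5.1 Optimal Privacy Leakage at Zero Utility Loss

Our main theorem is proved in Appendix D.

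**Theorem 5.1.** *For every prior $f$ and all $\sigma$ and $K$,*
$$\epsilon_p^*(f)\ \ge\ \frac d2\Big(\log\frac d{\tau^2}-A(f)\Big).$$
*If $\Omega$ is bounded or $d\ge3$, then $A(f)$ is finite, and the difference between the two sides tends to zero as $\sigma\to0$, uniformly in $K$. Mechanisms of the form (2) suffice for this.*

**Remark:** Interaction and more elaborate aggregation therefore save only $o(1)$ nats. The prior serves only to decide where to place the noise. The utility guarantee holds at every $\theta\in\Omega$, even if the prior is wrong.

The proof has three ingredients. The first extracts a weight from an arbitrary protocol (Appendix A).

**Lemma 5.2 (From Protocols to Weights).** *For every $\rho$-lossless protocol there is a measurable $V\ge0$ on $\Omega$ such that*
$$\int V\phi^2\le4\int\|\nabla\phi\|^2+\frac{d(1-\rho)}{\tau^2}\int\phi^2\qquad\text{for all }\phi\in C_c^\infty(\Omega),$$
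*and, at every $\theta\in\Omega$,*
$$\sum_k\mathbb E_\theta\operatorname{tr}\operatorname{Var}_\theta(W^{(k)}\mid\Pi)\le\sigma^4V(\theta),\qquad \epsilon_p(\theta)\ge\frac d2\log\frac d{\tau^2V(\theta)}.$$

**Remark:** All $K$ clients share one budget $V$, and for $\rho=1$ this budget does not grow with $K$.

The second ingredient finds a drift that pays for a given weight (Appendix B). For bounded $\Omega$, call a pair $(b,V)$ *regular* if:

- $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$;
- $V$ is smooth, positive, and constant outside a compact set;
- $\|b\|^2+2\operatorname{div}b+V<0$ on $\overline\Omega$.

**Lemma 5.3 (From Weights to Drifts).** *Let $V\in\mathcal H(\Omega)$.*

*(a) There is $b\in L^2_{\rm loc}(\Omega;\mathbb R^d)$ with*
$$\int(\|b\|^2+V)\phi^2\le4\int\phi\,\langle b,\nabla\phi\rangle\qquad\text{for all }\phi\in C_c^\infty(\Omega).\tag{3}$$

*(b) If $\Omega$ is bounded and $V\ge c>0$, there are regular pairs $(b_j,V_j)$ with $V_j\to V$ almost everywhere on $\Omega$ and $\liminf_j\inf_{\mathbb R^d}V_j\ge c$.*

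Part (a) is a form of the Allegretto–Piepenbrink principle (see [20]), and we prove it only for completeness. The third ingredient analyzes the mechanism (Appendix C).

**Lemma 5.4 (From Drifts to Protocols).** *Assume one of the following.*

1. *$\Omega=\mathbb R^d$, $V>0$, and $(b,V)$ satisfies (3).*
2. *$\Omega$ is bounded, $(b,V)$ is regular, and $\sigma$ is below a threshold depending only on $(b,V,\Omega)$.*

*Then mechanism (2) is $\rho$-lossless, and*
$$\epsilon_p(\theta)\le-\frac d2\,\mathbb E_\theta\log\Big(1-\rho+\frac{\rho\tau^2V(W)}d\Big).$$

### 5.2 The Role of the Dimension

For $d\ge3$, the sharp Sobolev inequality of Aubin and Talenti [21, 22] states that
$$S_d\|\phi\|_{2d/(d-2)}^2\le\int\|\nabla\phi\|^2,\qquad S_d=\pi d(d-2)\Big(\frac{\Gamma(d/2)}{\Gamma(d)}\Big)^{2/d},$$
for $\phi\in L^{2d/(d-2)}$ with $\nabla\phi\in L^2$. Equality holds for $\phi=(1+\|x\|^2)^{-(d-2)/2}$. Put $\kappa_d=\frac d2\log\frac{\pi ed}{2S_d}$. The next theorem is proved in Appendix E.

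**Theorem 5.5.** *Let $\Omega=\mathbb R^d$.*

*(a) If $d\le2$, then in every lossless protocol each $W^{(k)}$ is almost surely a function of the transcript. In particular $\epsilon_p\equiv\infty$.*

*(b) If $d\ge3$, then for every prior $f$ and all $\sigma$ and $K$, with $\theta\sim f$,*
$$\epsilon_p^*(f)\le I(\theta;W^{(1)})+\frac d2\log K+\kappa_d .$$

*(c) The constant $\kappa_d$ is optimal: for $f\propto(1+\|x\|^2)^{-d}$, the gap in (b) tends to zero as $\sigma\to0$. Moreover $\kappa_d<1.31$ for all $d\ge3$, and $\kappa_d\to1-\frac12\log2$ as $d\to\infty$.*

**Remark:** For the prior $\mathcal N(0,a^2I_d)$ with $a\ge\tau$ and $d\ge3$, we obtain
$$\frac d2\log\frac{a^2}{\tau^2}\le\epsilon_p^*(f)\le\frac d2\log\frac{a^2+\sigma^2}{\tau^2}+\kappa_d .$$
The left side is the value in the Gaussian CEO problem, where the loss need only vanish on average. For small $\sigma$, requiring it at every $\theta$ thus costs less than $1.31$ extra nats when $d\ge3$. When $d\le2$ the extra cost is infinite.

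### 5.3 Optimal Trade-off Between Sampling and Privacy Leakage

The following result needs no prior. See Appendix F for the proof.

**Theorem 5.6.** *Let $\Omega$ be bounded. As $\sigma\to0$, uniformly in $K\ge1$ and $\rho\in(0,1]$,*
$$\inf_{\rho\text{-lossless}}\ \sup_{\theta\in\Omega}\epsilon_p(\theta)=-\frac d2\log\Big(1-\rho+\frac{4\lambda_1\tau^2}d\Big)+o(1).$$
*The lower bound holds for every $\sigma$, without the $o(1)$.*

**Remark:** The two kinds of variance reduction add. Since $\tau^2=s^2/(nK)$, shrinkage is worth as much as a benchmark that discards $4\lambda_1s^2/d$ records in the whole federation.

### 5.4 Optimal Codebook Size at Zero Utility Loss

We now consider compression under the per-client loss of [1], so $K=1$. Let $N^*(\sigma)$ be the least number of values that $\widetilde W$ can take in a lossless protocol. Randomized protocols are allowed.

Zador's theorem [19, Theorem 6.2] states that, for every compactly supported density $q$,
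$$\lim_{N\to\infty}N^{2/d}\inf_{|C|\le N}\int\operatorname{dist}(x,C)^2q(x)\,dx=Q_d\Big(\int q^{\frac d{d+2}}\Big)^{\frac{d+2}d}.\tag{4}$$
Here $Q_d\in(0,\infty)$ depends only on $d$, with $Q_1=1/12$ and $Q_2=5/(18\sqrt3)$. Define
$$r=\frac{2d}{d+2},\qquad T(\Omega)=\sup_{0\ne\phi\in C_c^\infty(\Omega)}\frac{\|\phi\|_r^2}{\int\|\nabla\phi\|^2}.$$
For $d=2$ we have $r=1$, and $T(\Omega)$ is the torsional rigidity of $\Omega$. The next theorem is proved in Appendix G.

**Theorem 5.7.** *If $\Omega$ is bounded, then*
$$\lim_{\sigma\to0}\sigma^{2d}N^*(\sigma)=\Big(\frac{Q_d\,T(\Omega)}4\Big)^{d/2},$$
*and deterministic quantizers attain the limit. In particular,*
$$N^*(\sigma)\sim\frac{R^2}{2\pi\sigma^2}\ \text{ for }\Omega=(-R,R),\qquad N^*(\sigma)\sim\frac{5\,T(\Omega)}{72\sqrt3\,\sigma^4}\ \text{ for }d=2 .$$

**Remark:** A grid of mesh $o(\sigma)$ makes the *relative* utility loss vanish, using about $d\log_2(1/\sigma)$ bits. Removing the loss altogether takes twice as many bits.

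## 6 HFL Algorithm with Zero Utility Loss

For $\Omega=\mathbb R^d$ and $d\ge3$, take
$$b(x)=-\frac{2(d-2)x}{1+\|x\|^2},\qquad V(x)=\frac{4d(d-2)}{(1+\|x\|^2)^2}.$$
Differentiation gives $\|b\|^2+2\operatorname{div}b+V=0$, so (3) holds. Mechanism (2) with $\rho=1$ becomes the following.

> **Algorithm 1 (LosslessFedAvg).**
> 1. Each client computes $W^{(k)}$ and $g_k=(1+\|W^{(k)}\|^2)^{-1}$, and draws $Z_k\sim\mathcal N(0,I_d)$.
> 2. It uploads $\widetilde W^{(k)}=\big(1-2(d-2)\tau^2g_k\big)W^{(k)}+2\sqrt{d-2}\,\sigma\tau g_kZ_k$.
> 3. The server averages the uploads.

By Lemma 5.4, the algorithm is lossless for all $\sigma$ and $K$.

The utility part of that lemma uses only that the noise is conditionally centered, with variance at most $\nu$ per coordinate. We may therefore replace the Gaussian noise by unbiased random rounding to a dyadic grid of mesh at most $\sqrt{\nu(W^{(k)})}$. The upload then takes countably many values. So the total variation distance between the original and distorted laws, which is the distortion extent of [1], can equal $1$ at zero utility loss.

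## 7 Conclusion and Future Works

Zero utility loss leaves a second-order budget for distortion, described by Hardy's inequality. Optimizing over this budget gives the least leakage and the smallest codebook.

Our results assume Gaussian records with known variance, and the matching constants are asymptotic in $\sigma$. Other regular models, heterogeneous clients and secure aggregation remain open.

## Appendix A. Analysis for Lemma 5.2

Put $c=\tau^2/\rho$ and $t=d(1-\rho)/\tau^2$, and define
$$H=\frac{\widetilde W-\theta}c-\frac{\overline W-\theta}{\tau^2},\qquad \beta(\theta)=\mathbb E_\theta H,\qquad V(\theta)=\operatorname{tr}\operatorname{Var}_\theta H .$$

**Bounding the weight.** Since $\overline W$ is sufficient, $g(w)=\mathbb E[\widetilde W\mid\overline W=w]$ does not depend on $\theta$. The integral
$$\theta+c\beta(\theta)=\int g(w)\gamma_\tau(w-\theta)\,dw$$
converges absolutely on the open set $\Omega$. As in any exponential family, it is smooth there and can be differentiated under the integral sign. Hence
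$$\mathbb E_\theta\langle\widetilde W-\theta,\overline W-\theta\rangle=\tau^2(d+c\operatorname{div}\beta).$$
Expanding $\|H\|^2$ gives
$$\mathbb E_\theta\|H\|^2+2\operatorname{div}\beta=\frac{\mathbb E_\theta\|\widetilde W-\theta\|^2-dc}{c^2}+t\le t .$$
Multiply by $\phi^2$, integrate by parts and complete the square:
$$\int\mathbb E_\theta\|\phi(\theta)H-2\nabla\phi(\theta)\|^2\,d\theta\le4\int\|\nabla\phi\|^2+t\int\phi^2.\tag{5}$$
The integrand on the left is at least $\phi^2V$. This proves the first claim.

**Bounding the posterior variances.** Fix $\theta$. The datasets are conditionally independent given each prefix of the transcript. This holds for the empty prefix. Given a prefix, the next message depends on at most one dataset and on fresh randomness, so conditioning on it preserves the independence.

Let $m_k=\mathbb E_\theta\operatorname{tr}\operatorname{Var}_\theta(W^{(k)}\mid\Pi)$. Since $\widetilde W$ is part of $\Pi$, the law of total variance gives
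$$V(\theta)\ge\tau^{-4}\,\mathbb E_\theta\operatorname{tr}\operatorname{Var}_\theta(\overline W\mid\Pi)=\sigma^{-4}\sum_km_k .$$

**Bounding the leakage.** By data processing and the maximum-entropy property of the Gaussian,
$$I_\theta(\mathcal D^{(k)};\Pi)\ge I_\theta(W^{(k)};\Pi)\ge\frac d2\log\frac{d\sigma^2}{m_k}.$$
Average over $k$, apply Jensen's inequality, and use $\frac1K\sum_km_k\le\sigma^2\tau^2V(\theta)$. ∎

## Appendix B. Analysis for Lemma 5.3

**Part (a).** Exhaust $\Omega$ by increasing bounded open sets $\Omega_j$, and let $V_j=(1-1/j)\min(V,j)$. By (1), the form
$$a_j(\psi,\chi)=4\int\langle\nabla\psi,\nabla\chi\rangle-\int V_j\psi\chi$$
is coercive on $H_0^1(\Omega_j)$. The Lax–Milgram theorem gives $\psi$ with $a_j(\psi,\chi)=\int V_j\chi$ for all $\chi$. Testing with the negative part of $\psi$ shows that $\psi\ge0$.

Thus $u=1+\psi\ge1$ satisfies $4\int\langle\nabla u,\nabla\chi\rangle=\int V_ju\chi$. Put $b_j=2\nabla u/u$, and take $\chi=\phi^2/u$ with $\phi\in C_c^\infty(\Omega_j)$. This gives (3) for $(b_j,V_j)$, with equality.

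By Cauchy–Schwarz, $\|\phi b_j\|_2\le4\|\nabla\phi\|_2$. A subsequence of $b_j$ therefore converges weakly in $L^2_{\rm loc}$ to some $b$. Weak lower semicontinuity and monotone convergence give (3) for $(b,V)$.

**Part (b).** Translate so that $0\in\Omega$, and take $b$ from (a). For $0<\alpha<1$, convexity gives $\overline\Omega\subset\Omega/\alpha$. The pair $(\alpha b(\alpha x),\alpha^2V(\alpha x))$ satisfies (3) on $\Omega/\alpha$.

Convolve both components with $\zeta^2$, where $\zeta\in C_c^\infty$ has small support around $0$ and $\int\zeta^2=1$. Call the result $(b',V')$. Applying (3) to reflected translates of $\zeta$, and then Jensen's inequality, gives
$$\|b'\|^2+2\operatorname{div}b'+V'\le0,\qquad V'\ge\alpha^2c,$$
on a neighborhood $O$ of $\overline\Omega$.

Let $\chi\in C_c^\infty(O)$ satisfy $0\le\chi\le1$ and equal $1$ near $\overline\Omega$. The pair $\big(\chi b',\ \alpha(\chi V'+(1-\chi)c)\big)$ is regular, and its weight is at least $\alpha^3c$. As $\alpha\uparrow1$ and the support of $\zeta$ shrinks, these weights converge to $V$ in $L^1_{\rm loc}(\Omega)$. A subsequence converges almost everywhere. ∎

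## Appendix C. Analysis for Lemma 5.4

We first show that, for every $\theta\in\Omega$,
$$\Delta(\theta):=\mathbb E_\theta\big[\|b(W)\|^2+V(W)+2\sigma^{-2}\langle b(W),W-\theta\rangle\big]\le0.\tag{6}$$

In case 1, apply (3) to smooth cutoffs $\phi_j$ of $\phi=\gamma_\sigma(\cdot-\theta)^{1/2}$. The bound $\|\phi_jb\|_2\le4\|\nabla\phi_j\|_2$ and Fatou's lemma give $\phi b\in L^2$. So (3) passes to the limit, with all terms finite. Since $4\phi\nabla\phi=-2\sigma^{-2}(w-\theta)\phi^2$, the limit is (6).

In case 2, Stein's identity gives $\Delta=(\|b\|^2+2\operatorname{div}b+V)*\gamma_\sigma$. The function being convolved is bounded, uniformly continuous, and negative on the compact set $\overline\Omega$. So (6) holds for small $\sigma$.

**Bounding the utility loss.** Let $\bar b=\frac1K\sum_kb(W^{(k)})$. The clients are independent and the noise is conditionally centered, so
$$\mathbb E_\theta\|\widetilde W-\theta\|^2=d\tau^2+\tau^4\mathbb E_\theta\|\bar b\|^2+\frac{2\tau^2}K\mathbb E_\theta\langle b(W),W-\theta\rangle+\frac dK\mathbb E_\theta\nu(W).$$
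Since $\mathbb E_\theta\|\bar b\|^2\le\mathbb E_\theta\|b(W)\|^2$, this is at most $d\tau^2/\rho+\tau^4\Delta(\theta)\le d\tau^2/\rho$.

**Bounding the leakage.** The uploads are i.i.d. Hence $I_\theta(\mathcal D^{(k)};\Pi)=I_\theta(W^{(k)};\widetilde W^{(k)})$, and
$$\operatorname{tr}\operatorname{Var}_\theta\widetilde W^{(k)}=K\operatorname{tr}\operatorname{Var}_\theta\widetilde W\le d\sigma^2/\rho .$$
Mutual information is at most the expected divergence of the conditional output law from any fixed law. Choosing that law to be $\mathcal N(\mathbb E_\theta\widetilde W^{(k)},\rho^{-1}\sigma^2I_d)$ gives
$$I_\theta(W^{(k)};\widetilde W^{(k)})\le\frac d2\mathbb E_\theta\log\frac{\sigma^2}{\rho\nu(W)}+\frac{\rho\operatorname{tr}\operatorname{Var}_\theta\widetilde W^{(k)}}{2\sigma^2}-\frac d2\le\frac d2\mathbb E_\theta\log\frac{\sigma^2}{\rho\nu(W)}.$$
Substituting $\nu$ from (2) completes the proof. ∎

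## Appendix D. Analysis for Theorem 5.1

**Finiteness.** Take $\phi=e^{-\|x\|^2}$ if $\Omega=\mathbb R^d$, and $\phi=\operatorname{dist}(\cdot,\partial\Omega)$ otherwise. Then $\phi\in H_0^1(\Omega)$ and $\int f|\log\phi|<\infty$. We have
$$\log^+V\le V\phi^2+\log^+\phi^{-2},$$
and $f$ is bounded. So $\int f\log^+V$ is bounded uniformly over $V\in\mathcal H(\Omega)$. Thus $A(f)$ is well defined and $A(f)<\infty$. If $\Omega$ is bounded or $d\ge3$, the weight $V_0$ shows that $A(f)>-\infty$.

**Lower bound.** Apply Lemma 5.2 with $\rho=1$ and integrate against $f$.

**Upper bound.** Whenever Lemma 5.4 applies to a pair $(b',V')$, taking $\rho=1$ gives
$$\epsilon_p^*(f)\le\frac d2\Big(\log\frac d{\tau^2}-\int f_\sigma\log V'\Big).\tag{7}$$
Fix $V\in\mathcal H(\Omega)$ and $\eta\in(0,1)$. We approximate $(1-\eta)V+\eta V_0$ almost everywhere by continuous weights $V_j$.

- If $\Omega$ is bounded, use Lemma 5.3(b).
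- If $\Omega=\mathbb R^d$, take $V_j=(1-\eta)V*\zeta_j^2+\eta V_0$ for a suitable sequence of mollifiers. These lie in $\mathcal H(\mathbb R^d)$ by translation invariance and convexity, so Lemma 5.3(a) supplies drifts.

In both cases (7) holds with $V'=V_j$ for all small $\sigma$. Also $\log V_j(x)\ge-C_\eta-\log(1+\|x\|^2)$, uniformly in $j$. Write $W=\theta+\sigma Z$ and apply Fatou's lemma twice:
$$\liminf_{j}\liminf_{\sigma\to0}\int f_\sigma\log V_j\ \ge\ \liminf_j\int f\log V_j\ \ge\ \log(1-\eta)+\int f\log V .$$
Let $\eta\to0$ and take the supremum over $V$. Neither these estimates nor the thresholds on $\sigma$ involve $K$. ∎

## Appendix E. Analysis for Theorem 5.5

**Part (a).** For $d\le2$, there are test functions that equal $1$ on a given ball and have arbitrarily small Dirichlet energy. Linear cutoffs give them for $d=1$, and logarithmic cutoffs for $d=2$. So every Hardy weight vanishes almost everywhere.

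By Lemma 5.2, there is then a $\theta_0$ at which every $W^{(k)}$ has conditional variance zero given $\Pi$. Under $\theta_0$, each $W^{(k)}$ is almost surely a function of $\Pi$. The joint laws of data and transcript for different $\theta$ are mutually absolutely continuous, so the same functions work for all $\theta$.

**Part (b).** Let $V=4S_df_\sigma^{2/d}$. By the Hölder and Sobolev inequalities,
$$\int V\phi^2\le4S_d\|\phi\|_{2d/(d-2)}^2\le4\int\|\nabla\phi\|^2 .$$
By Lemma 5.3(a), inequality (7) applies to $V$. With $\mathsf h$ denoting differential entropy, it reads
$$\epsilon_p^*(f)\le\frac d2\log\frac d{4S_d\tau^2}+\mathsf h(f_\sigma).\tag{8}$$
Substitute $\mathsf h(f_\sigma)=I(\theta;W^{(1)})+\frac d2\log(2\pi e\sigma^2)$.

**Part (c).** Let $\phi>0$ be a function to which (1) extends. Jensen's inequality applied to $\int f\log(V\phi^2/f)$ gives
$$A(f)\le\log\Big(4\int\|\nabla\phi\|^2\Big)+\int f\log\frac f{\phi^2}.\tag{9}$$
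For $f\propto(1+\|x\|^2)^{-d}$, choose $\phi=f^{(d-2)/(2d)}$. This is the Sobolev extremal of unit norm, so $A(f)\le\log(4S_d)-\frac2d\mathsf h(f)$.

By Theorem 5.1, the gap in (8) is therefore at most $\mathsf h(f_\sigma)-\mathsf h(f)$. By de Bruijn's identity, and because convolution decreases Fisher information, this is at most $\frac{\sigma^2}2\int\|\nabla f\|^2/f$, which tends to zero.

Let $\mu$ be the remainder in Stirling's formula for $\log\Gamma$. It decreases to zero, and
$$\kappa_d=\frac d2\log\frac d{d-2}-\frac12\log2+\mu(d)-\mu(d/2).$$
The first term decreases to $1$. This gives the limit, and also $\kappa_d<\frac32\log3-\frac12\log2<1.31$.

Finally, for the Gaussian prior in the remark, (9) with $\phi=\sqrt f$ gives $A(f)\le\log(d/a^2)$. ∎

## Appendix F. Analysis for Theorem 5.6

Put $x=4\lambda_1\tau^2/d$. If a $\rho$-lossless protocol has $\epsilon_p\le L$ on $\Omega$, its weight from Lemma 5.2 satisfies $V\ge d\tau^{-2}e^{-2L/d}$. The variational characterization of $\lambda_1$ then gives $e^{-2L/d}\le1-\rho+x$. This is the lower bound.

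For the upper bound, fix $\eta\in(0,1)$. Lemma 5.3(b), applied to the constant weight $4\lambda_1$, gives a regular pair with $V\ge4(1-\eta)\lambda_1$ everywhere. For small $\sigma$, Lemma 5.4 gives
$$\epsilon_p\le-\frac d2\log\big((1-\eta)(1-\rho+\rho x)\big).$$
Since $1-\rho+x\le(1+x)(1-\rho+\rho x)$, the two bounds differ by at most $\frac d2\log\frac{1+x}{1-\eta}$. Here $x\le4\lambda_1\sigma^2/d\to0$, and $\eta$ is arbitrary. ∎

## Appendix G. Analysis for Theorem 5.7

Write $T=T(\Omega)$. By density, $\|\psi\|_r^2\le T\int\|\nabla\psi\|^2$ for all $\psi\in H_0^1(\Omega)$.

### G.1 Lower Bound

Suppose that along a sequence $\sigma\to0$ there are lossless protocols with codebooks $C$ of size at most $B\sigma^{-2d}$. Fix $\phi\in C_c^\infty(\Omega)$ with $\int\phi^2=1$, and put $q=\phi^2$ and $J=4\int\|\nabla\phi\|^2$.

Draw $\theta\sim q$ and let $U=W+2\sigma^2\nabla\phi(\theta)/\phi(\theta)$. For $K=\rho=1$ we have $H=(\widetilde W-W)/\sigma^2$, so (5) gives
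$$\mathbb E\operatorname{dist}(U,C)^2\le\mathbb E\|\widetilde W-U\|^2\le\sigma^4J .$$
Shifting $\gamma_\sigma$ by $v$ changes it by at most $\|v\|/\sigma$ in $L^1$. The density $q_U$ of $U$ therefore satisfies $\|q_U-q*\gamma_\sigma\|_1\le\sigma\sqrt J$. Hence $q_U\to q$ in $L^1$.

Fix $\eta>0$. Enlarge $C$ to $C'$ by adding at most $\eta\sigma^{-2d}$ grid points, so that $\operatorname{dist}(\cdot,C')\le c_\eta\sigma^2$ on $\Omega$. By (4),
$$\sigma^4J\ge\int q\operatorname{dist}(\cdot,C')^2-c_\eta^2\sigma^4\|q_U-q\|_1\ge\sigma^4\big(Q_d(B+\eta)^{-2/d}\|\phi\|_r^2-o(1)\big).$$
Let $\sigma\to0$, then $\eta\to0$, and optimize over $\phi$. This gives $B\ge(Q_dT/4)^{d/2}$.

### G.2 Choice of the Weight

We show that regular pairs can make $\int_\Omega V^{-d/2}$ smaller than any number exceeding $(T/4)^{d/2}$.

For $\varepsilon>0$, minimize
$$4\int\|\nabla\psi\|^2-\frac2r\int_\Omega(|\psi|+\varepsilon)^r$$
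over $H_0^1(\Omega)$. Since $r<2$, the functional is coercive, and Rellich's theorem gives a minimizer. We may take $\psi\ge0$. Put $u=\psi+\varepsilon$ and $m=\int_\Omega u^r$.

Varying $\psi$ in the nonnegative direction $\phi^2/u$ gives
$$\int u^{r-2}\phi^2\le4\int\langle\nabla u,\nabla(\phi^2/u)\rangle\le4\int\|\nabla\phi\|^2.\tag{10}$$
The second step is the inequality $\|\nabla\phi-\phi\nabla u/u\|^2\ge0$. So $V=u^{r-2}$ is a Hardy weight, and $\int_\Omega V^{-d/2}=m$.

Varying the scale of $\psi$ gives $4\int\|\nabla\psi\|^2=\int u^{r-1}\psi\le m$. Hence $\|\psi\|_r^2\le Tm/4$, and for every $\eta>0$,
$$m\le(1+\eta)\int\psi^r+C_\eta\varepsilon^r\le(1+\eta)(Tm/4)^{r/2}+C_\eta\varepsilon^r .$$
Since $r/2=d/(d+2)<1$, it follows that $\limsup_{\varepsilon\to0}m\le(T/4)^{d/2}$.

Now apply Lemma 5.3(b) to $(1-\eta)V+\eta V_0$ with $\eta$ small. Bounded convergence proves the claim.

### G.3 Construction of the Quantizer

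Fix a regular pair $(b,V)$, a number $\eta>0$, and a bounded open set $O\supset\overline\Omega$.

**The pattern.** By (4), there is a map $c_0$ on $[0,1)^d$ with at most $M$ values whose error $e_0(y)=c_0(y)-y$ satisfies
$$M^{2/d}D\le Q_d+\eta,\qquad D=\int\|e_0\|^2>0.$$
Translating all its values by one vector, we may assume $\int e_0=0$. This does not increase $D$. Below, implied constants depend on the pair and the pattern, and are uniform in $\theta\in\Omega$.

**The cells.** Tile $\mathbb R^d$ by large cubes of side $\sigma^{3/2}$. Split the large cube with center $x$ into equal small cubes, with $\lceil\sigma^{-1/2}(D/V(x))^{1/2}\rceil$ of them along each edge. The side $a(w)$ of the small cube containing $w$ satisfies
$$D\,a(w)^2=\sigma^4\big(V(w)+O(\sigma^{1/2})\big).\tag{11}$$
On a small cube $x'+a[0,1)^d$, put $e(w)=a\,e_0((w-x')/a)$. Then $\hat w=w+e(w)$ takes at most $M$ values on that cube. Define
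$$\widetilde W=\widehat W+\sigma^2b(\widehat W)=W+\sigma^2b(W)+e(W)+O(\sigma^4).$$

**Bounding the utility loss.** Expand the square and use Stein's identity. With $b$ and $e$ evaluated at $W$,
$$\epsilon_u(\theta)=\sigma^4\mathbb E_\theta[\|b\|^2+2\operatorname{div}b]+\mathbb E_\theta\|e\|^2+2\sigma^2\mathbb E_\theta\langle e,b\rangle+2\mathbb E_\theta\langle e,W-\theta\rangle+O(\sigma^5).\tag{12}$$

In the variable $z=(w-\theta)/\sigma$, a small cube has side $a/\sigma=O(\sigma)$. The functions $\gamma_1(z)$, $b(\theta+\sigma z)\gamma_1(z)$ and $G(z)=z\gamma_1(z)$ have first and second derivatives of size $O(e^{-\|z\|^2/4})$. We may therefore expand them on each small cube and sum the remainders.

The mean of $\|e\|^2$ on a small cube is $Da^2$, and the mean of $e$ is zero. Expanding to order zero and using (11) gives
$$\mathbb E_\theta\|e\|^2=\sigma^4V(\theta)+O(\sigma^{9/2}),\qquad \mathbb E_\theta\langle e,b\rangle=O(\sigma^3).$$

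The last expectation in (12) needs the first-order term. For a matrix $P$, let $L(P)=\int\langle e_0(y),Py\rangle\,dy$, and let $G'$ be the Jacobian of $G$. On a small cube with corner $z_0$, the constant term of $G$ contributes nothing to the mean of $\langle e,G\rangle$. The linear term contributes $(a^2/\sigma)L(G'(z_0))$, and the remainder is $O(\sigma^4)$ times a Gaussian envelope. Summing over the cubes,
$$\mathbb E_\theta\langle e,W-\theta\rangle=\sigma\int\langle e,G\rangle\,dz=\int a(\theta+\sigma z)^2L(G'(z))\,dz+O(\sigma^5).$$
By (11), replacing $a^2$ by the constant $\sigma^4V(\theta)/D$ changes this by $O(\sigma^{9/2})$. The resulting integral is zero, because $L$ is linear and $\int G'=0$.

Thus (12) becomes
$$\epsilon_u(\theta)=\sigma^4\big(\|b\|^2+2\operatorname{div}b+V\big)(\theta)+O(\sigma^{9/2}).$$
Since the pair is regular, $\epsilon_u\le-c\sigma^4$ on $\Omega$ for some $c>0$ and all small $\sigma$.

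**Counting the codewords.** Keep this map on the large cubes contained in $O$, and output $0$ elsewhere. The new case has probability $O(e^{-c'/\sigma^2})$ for some $c'>0$. By Cauchy–Schwarz the utility loss changes by $o(\sigma^4)$, so the quantizer remains lossless. By (11), its number of values is at most
$$1+M\int_Oa^{-d}\le(1+o(1))(Q_d+\eta)^{d/2}\sigma^{-2d}\int_OV^{-d/2}.$$
Let $\sigma\to0$. Then let $\eta\to0$, shrink $O$ to $\overline\Omega$, whose boundary has measure zero, and choose the pair as in G.2. This gives $\limsup\sigma^{2d}N^*(\sigma)\le(Q_dT/4)^{d/2}$, matching G.1.

### G.4 The Interval

For every positive Hardy weight $V$, Hölder's inequality gives
$$\|\phi\|_r^2\le\Big(\int V\phi^2\Big)\Big(\int V^{-d/2}\Big)^{2/d},\qquad\text{so}\qquad T\le4\Big(\int V^{-d/2}\Big)^{2/d}.$$

Parametrize $(-R,R)$ by $x=\ell\int_0^t\cos^2v\,dv$, where $|t|<\pi/2$ and $\ell=4R/\pi$. The function $u=\cos^3t$ lies in $H_0^1(-R,R)$ and satisfies
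$$-4\,\frac{d^2u}{dx^2}=Vu,\qquad V=\frac{12}{\ell^2\cos^4t}.$$
The computation in (10) shows that $V$ is a Hardy weight. Since $\int V^{-1/2}dx=\sqrt3R^2/\pi$, we get $T\le12R^4/\pi^2$.

Conversely, $\|u\|_{2/3}^2=(3\pi\ell/8)^3$ and $\int(du/dx)^2dx=9\pi/(8\ell)$. Their ratio is $12R^4/\pi^2$, so $T=12R^4/\pi^2$. Substituting $Q_1=1/12$ gives $N^*(\sigma)\sim R^2/(2\pi\sigma^2)$. The planar formula follows by substituting $Q_2$. ∎
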